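# The Pass Complexity of the Dominant Eigenvector of a Symmetric Nonnegative Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many passes over the data are needed to compute the dominant eigenvector of a weighted undirected graph that does not fit into memory. The input is a symmetric $n\times n$ matrix with nonnegative integer entries of $O(\log(n/\varepsilon))$ bits. The goal is a vector whose Rayleigh quotient has relative error $\varepsilon$. With $ns$ bits of memory, where $\log^8(n/\varepsilon)\le s\le n/\log^8(n/\varepsilon)$, the optimal number of passes for randomized algorithms is

$$\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log s}\Big).$$

This number depends on neither the dimension nor the eigengap, whereas the standard guarantee for the Lanczos method is $O(\varepsilon^{-1/2}\log n)$ passes. Our algorithm keeps a sparse surrogate of the matrix in memory and improves it by a factor $s^{\Omega(1)}$ every two passes. Our lower bound is unconditional and covers every algorithm that scans the rows in order. For $\varepsilon\le n^{-3}$, the same pass complexity holds for estimating the dominant eigenvalue, and for finding the eigenvector to constant accuracy when the relative eigengap is at least $\varepsilon$.

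## 1 Introduction

The dominant eigenvector of a graph is a basic tool for ranking and network analysis, and large graphs are often stored on disk. The cost of an algorithm is then governed by how often it reads the data. Let $A$ be symmetric and nonnegative, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, dominant unit eigenvector $v_1$, and relative gap $\gamma=(\lambda_1-\lambda_2)/\lambda_1$. The power method and the Lanczos method use one pass per iteration. They need $O(\gamma^{-1}\log n)$ and $O(\gamma^{-1/2}\log n)$ iterations, respectively, after a shift that makes $A$ positive semidefinite [8].

Lei, Zhong and Dhillon [10] observed that one multiplication makes poor use of data that was expensive to load. Their coordinate-wise power method keeps a block of rows in memory and updates its coordinates repeatedly. On a Twitter graph with 1.47 billion edges, this was much faster than the power method. Their analysis and its successors [12, 19] count coordinate updates, and the bounds remain polynomial in $1/\gamma$. Two questions about passes are left open.

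*How much can one pass achieve?* We show that, with $ns$ bits of memory, every two passes can divide the error by $s^{\Omega(1)}$. This holds from the start and for every gap (Theorem 3.3). Instead of important coordinates of the iterate, the method selects important entries of the matrix. One pass computes a product $Ax$, and the next samples entries with probabilities that depend on this product.

*Can any other use of the memory do better?* We show that the number of passes can be improved by at most a constant factor (Theorem 4.2). No assumption is made on what the algorithm stores or computes. For example, suppose that the gap is at least $n^{-3}$ and constant accuracy is required. Then $\Theta(\log n/\log\log n)$ passes are necessary and sufficient with $n\log^9 n$ bits. With $n^{1+\alpha}$ bits, for fixed $0<\alpha<1$, the answer is $\Theta(1/\alpha)$.

*Relation to sparsification.* Ahmadinejad, Jambulapati, Saberi and Sidford [2] compute Perron vectors in nearly linear time when the matrix is in memory. They decrease a shift $\sigma$ toward $\lambda_1$ and rescale $\sigma I-A$ to be diagonally dominant. Logarithmic dependence on the gap is therefore not new in itself, and their reduction suggests a streaming method with polylogarithmically many passes. However, each shift requires an accurate linear solve to find the next scaling, which leads to a product of two logarithms. Our main technical result, Lemma 3.1, shows how to sparsify without finding such a scaling. It builds on effective resistance sampling [17] and on the idea of refining a sparsifier through a sequence of shifts [7, 11]. Our initialization is a form of entrywise sampling [1, 3].

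*Relation to lower bounds.* For matrices with entries of both signs, lower bounds are known for matrix-vector queries [16], rounds of linear measurements [6], and one-pass streaming PCA [15]. For graphs, Guruswami and Onak [5] showed that distance and reachability problems need $\Omega(\log n/\log\log n)$ passes with nearly linear memory. Our proof follows the round-by-round pattern of pointer chasing [14], with a chain of matrices over $\mathbb F_2$ in place of pointers. Such chains were analyzed through min-entropy, in a network model, in [9]. We need a version with sparse matrices and exponentially small advantage, together with an embedding into a symmetric nonnegative eigenproblem.

Section 2 describes the algorithm, Section 3 gives its guarantees, and Section 4 gives the lower bound. All proofs are in the Appendix.

## 2 Resampled Surrogate Method

Throughout, $0<\varepsilon\le 1/2$, $\log$ has base two, and $\Lambda=\log(n/\varepsilon)$. The input $A\ne0$ is symmetric, with nonnegative integer entries of $O(\Lambda)$ bits. A pass presents each nonzero entry once. Memory includes any loaded data and all scratch space, and the output is determined by the final memory state. Our algorithm allows the entries to arrive in any order.

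We write $M[y]=y^TMy$, and $\mathbf 1$ for the all-ones vector. For a symmetric matrix $M$ with nonpositive off-diagonal entries, $L_M=M-\operatorname{diag}(M\mathbf 1)$ is the graph Laplacian with the same off-diagonal entries.

Let $N=\lambda_1I-A\succeq0$. The method maintains a number $\delta>0$ and a sparse symmetric *surrogate* $\hat A$, with nonnegative off-diagonal entries, such that

$$-\big(\tfrac14N+\delta I\big)\preceq\hat A-A\preceq\tfrac14N+\delta I.\tag{1}$$

The surrogate may thus be crude in most directions, but it is accurate where the Rayleigh quotient is close to $\lambda_1$.

Given scores $q_{ij}$, the routine $\mathrm{Sample}(q)$ makes one pass. For each nonzero $A_{ij}$ with $i<j$, it chooses a power of two $p_{ij}$ with

$$\min\{1,q_{ij}\}\le p_{ij}\le\min\{1,4q_{ij}\}.$$

Independently for each entry, it sets $\hat A_{ij}=\hat A_{ji}=A_{ij}/p_{ij}$ with probability $p_{ij}$, and sets both to zero otherwise. Scores are computed when the entries arrive.

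---

**Algorithm 1** Resampled Surrogate Method

---

1. **Input:** matrix $A$, accuracy $\varepsilon$, and an integer $2\le K\le n$. Set $\rho=c_0K^2\Lambda$, where $c_0$ is a large absolute constant.
2. **Pass:** compute $d=A\mathbf 1$ and store the diagonal of $A$. Let $\delta$ be the largest power of two not exceeding $\|d\|/\sqrt n$.
3. **Pass:** run $\mathrm{Sample}(q)$ with $q_{ij}=\rho A_{ij}(d_i+d_j+\delta)/\delta^2$. Give $\hat A$ the diagonal of $A$.
4. **Repeat** $T=\lceil\log(4/\varepsilon)/\log K\rceil$ times:
   - (a) Choose $\sigma$ with $2\delta\le\sigma-\lambda_{\max}(\hat A)\le3\delta$. Set $P=2\big((\sigma+\delta)I-\hat A\big)$.
   - (b) Find $x>0$ with $\frac12\le x_i(Px)_i\le1$ for all $i$. Set $X=\operatorname{diag}(x)$ and $B=I+L_{XPX}$.
   - (c) **Pass:** compute $Ax$. Set $u=B^{-1}X(\sigma x-Ax)$ and $\omega_i=1+\ln n+|u_i|$.
   - (d) **Pass:** build a new $\hat A$ by $\mathrm{Sample}(q)$, where
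   $$q_{ij}=\rho\,x_iA_{ij}x_j\,R_{ij}\,(\omega_i+\omega_j),\qquad R_{ij}=B^{-1}[e_i-e_j].\tag{2}$$
   - (e) Choose the diagonal of $\hat A$ so that $\hat Ax=Ax$, and round it to precision $\delta/(25K)$. Replace $\delta$ by $\delta/K$.
5. **Output:** a vector $\hat x$ and its Rayleigh quotient $\hat\lambda=\hat A[\hat x]/\|\hat x\|^2$, with $\hat\lambda\ge\lambda_{\max}(\hat A)-\delta$.

---

Step 4(b) is a classical matrix scaling problem [13], applied to a matrix that is in memory. The inverse of $B$ is never stored.

### 2.1 Entry Selection Strategy

Let $H=X(\sigma I-A)X$. Because of Step 4(e), the error of the new surrogate is, after scaling, the error made in sampling the Laplacian $L_H$. If $H$ had nonnegative row sums, we would have $L_H\preceq H\preceq B$, and the resistances $R_{ij}$ alone would be good scores.

But $x$ is computed from the surrogate, so the row sums of $H$ can be very negative. For a star graph, take $H=(\sqrt n\,I-A)/(2\sqrt n)$ and $B=I$. Then $0\prec H\preceq B$, while $L_H$ has norm of order $\sqrt n$. Correcting $x$ at one vertex changes the row sums of its neighbors, and following these corrections costs further passes.

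We leave $x$ unchanged and oversample instead. The vector $u=B^{-1}H\mathbf 1$ locates the places where the scaling is wrong, and the factor $\omega_i+\omega_j$ in (2) adds samples there. The next section shows that this controls the variance at only a logarithmic cost in sample size.

## 3 Convergence Analysis

The first lemma justifies the selection rule. Part (a) bounds the variance, and part (b) bounds the number of samples.

**Lemma 3.1.** *Let $B$ be the identity plus a graph Laplacian. Let $H$ be symmetric, with off-diagonal entries $-w_{ij}\le0$, and suppose that $0\prec H\preceq B$. Set $u=B^{-1}H\mathbf 1$, $\omega_i=1+\ln n+|u_i|$ and $R_{ij}=B^{-1}[e_i-e_j]$. Then*

$$\text{(a)}\quad\sum_{i<j}\frac{w_{ij}(y_i-y_j)^2}{\omega_i+\omega_j}\le74\,B[y]\quad\text{for all }y\in\mathbb R^n,$$

$$\text{(b)}\quad\sum_{i<j}w_{ij}R_{ij}(\omega_i+\omega_j)\le400\,n(1+\ln n).$$

Matrix concentration then shows that each stage preserves the invariant.

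**Lemma 3.2.** *Suppose that (1) holds before an iteration of Step 4. Then the iteration is well defined. With probability at least $1-(\varepsilon/n)^4$, the new surrogate has $O(\rho n\log n)$ nonzero entries and satisfies (1) with $\delta/K$ in place of $\delta$. With the same probability, the surrogate of Step 3 has this sparsity and satisfies (1) with the initial $\delta$, which is at most $\lambda_1$.*

**Theorem 3.3.** *Algorithm 1 makes $2+2\lceil\log(4/\varepsilon)/\log K\rceil$ passes. It can be implemented with $O(nK^2\Lambda^3)$ bits of memory and $\operatorname{poly}(n/\varepsilon)$ time. With probability at least $1-1/n$,*

$$|\hat\lambda-\lambda_1|\le\varepsilon\lambda_1\qquad\text{and}\qquad A[\hat x]\ge(1-\varepsilon)\lambda_1\|\hat x\|^2.\tag{3}$$

Expanding $\hat x$ in eigenvectors, (3) gives $\gamma\sin^2\angle(\hat x,v_1)\le\varepsilon$.

**Corollary 3.3.1.** *If $\gamma\ge\gamma_0$, where $0<\gamma_0\le1$, and $0<\xi\le1/2$, then Algorithm 1 with $\varepsilon=\gamma_0\xi$ achieves $\sin^2\angle(\hat x,v_1)\le\xi$ with probability at least $1-1/n$. It makes $O\big(1+\log(1/(\gamma_0\xi))/\log K\big)$ passes.*

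Remark: the surrogate also estimates the gap. If $g=\lambda_1-\lambda_2$, then (1) places the gap of $\hat A$ between $\frac34g-2\delta$ and $\frac54g+2\delta$. This gives a stopping test that needs no extra pass.

## 4 Lower Bound

### 4.1 Products of Block Diagonal Matrices

Let $16k$ divide $m$, and let $m$ divide $D$. Consider independent $D\times D$ matrices $M_1,\dots,M_k,M_1',\dots,M_k'$. Each is block diagonal, with uniformly random $0/1$ blocks of size $m\times m$. Define the integer vectors

$$z_j=M_j\cdots M_1\mathbf 1,\qquad z_j'=M_j'\cdots M_1'\mathbf 1,$$

and let a bar denote reduction modulo 2.

Each matrix belongs to a different player. In a round, the players write messages of fixed length on a public board, in the order $M_k,\dots,M_1,M_k',\dots,M_1'$. This order is the reverse of the order in which the products are formed.

**Lemma 4.1.** *Consider a randomized protocol with at most $k-1$ rounds, in which each player writes at most $Dm/(256k^2)$ bits in total. Let $\beta=5k\,2^{-D/(16k)}$. For guesses computed from the board and the random coins:*

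*(a) a guess for $\bar z_k$ is within Hamming distance $D/16$ with probability at most $\beta$;*

*(b) a guess for the parity of $\langle z_k,z_k'\rangle$ satisfies $\Pr[\text{right}]-\Pr[\text{wrong}]\le\beta$.*

### 4.2 Optimality of the Pass Count

The entries of $z_k$ count paths in a layered graph. An eigenvector of an undirected graph also receives contributions from walks that turn back, and these would hide the parity. We cancel them exactly by using two copies of the layered graph. The counts then appear in the eigenvector at precision $m^{-O(k)}$, and the block size $m$ needs to be only slightly larger than $s$.

**Theorem 4.2.** *Let $n$ exceed an absolute constant, and let $\Lambda^8\le s\le n/\Lambda^8$. Consider a randomized algorithm with $ns$ bits of memory that reads the rows in order in each pass. Suppose that it solves one of the following tasks with probability at least $2/3$, for every nonzero symmetric matrix with integer entries in $[0,n/\varepsilon]$:*

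*(a) find $\hat x\ne0$ with $A[\hat x]\ge(1-\varepsilon)\lambda_1\|\hat x\|^2$;*

*(b) for $\varepsilon\le n^{-3}$, estimate $\lambda_1$ with relative error $\varepsilon$;*

*(c) for $\varepsilon\le n^{-3}$, and under the promise $\gamma\ge\varepsilon$, find $\hat x$ with $\sin^2\angle(\hat x,v_1)\le1/3$.*

*Then it makes at least $\max\{1,\ \log(1/\varepsilon)/(200\log s)\}$ passes.*

The hard matrices have $O(ns\Lambda^6)$ nonzero entries. The bound therefore applies even when the data exceeds the memory by only a factor polynomial in $\Lambda$.

For $s\ge\Lambda^8$ and large $n$, Algorithm 1 with $K=\lfloor s^{1/4}\rfloor$ fits into $ns$ bits. Combining the two bounds gives our main result.

**Corollary 4.2.1.** *Under the conditions of Theorem 4.2, the optimal number of passes for each of the three tasks is $\Theta\big(1+\log(1/\varepsilon)/\log s\big)$.*

## 5 Conclusion

For symmetric nonnegative matrices, and for memory between nearly linear and nearly quadratic, one pass is worth $\Theta(\log s)$ bits of accuracy in the Rayleigh quotient. Here $s$ is the memory available per row. We have optimized passes rather than arithmetic, and we make no claim about practical running time. Directed graphs, random access to the rows, and lower bounds for tasks (b) and (c) when $\varepsilon>n^{-3}$ are not covered by our results.

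## A Appendix

### A.1 Proof of Lemma 3.1

We use two standard facts about a symmetric matrix $M$ with nonpositive off-diagonal entries. First, if $M\succ0$, then $M^{-1}$ is entrywise nonnegative, and it is positive within each connected component of the graph of $M$. Second, for any $f>0$, direct expansion gives the ground state identity

$$M[y]=\sum_{i<j}|M_{ij}|f_if_j\Big(\frac{y_i}{f_i}-\frac{y_j}{f_j}\Big)^2+\sum_i\frac{(Mf)_i}{f_i}y_i^2.\tag{4}$$

Write $G=B^{-1}$. Then $G\mathbf 1=\mathbf 1$ and $G\preceq I$, so $R_{ij}\le2$. Also $B[|y|]\le B[y]$ and $B[y_+]+B[y_-]\le B[y]$, where $y_\pm$ are the positive and negative parts of $y$.

Let $f=H^{-1}\mathbf 1>0$. This vector is used only in the proof. Call a pair with $w_{ij}>0$ an edge, and orient it as $(i,j)$ so that $t_{ij}=f_i/f_j\ge1$. The edge is *flat* if $t_{ij}\le4$, and *steep* otherwise.

**Step 1: a consequence of $H\preceq B$.** For $y>0$, define

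$$C_{ij}=\frac{2y_i^2y_j^2}{y_i^2+y_j^2}=2\int_0^\infty y_i^2e^{-\tau y_i^2}\,y_j^2e^{-\tau y_j^2}\,d\tau .$$

The integral shows that $C\succeq0$, so $\operatorname{tr}(HC)\le\operatorname{tr}(BC)$. Since $C_{ii}=y_i^2$, for $M\in\{H,B\}$ we have

$$\operatorname{tr}(MC)=M[y]+\sum_{i<j}|M_{ij}|\frac{2y_iy_j}{y_i^2+y_j^2}(y_i-y_j)^2 .$$

In particular $\operatorname{tr}(BC)\le2B[y]$. Bounding $H[y]$ from below by the first sum in (4) gives

$$\sum_{(i,j)}w_{ij}Q_{t_{ij}}(y_i,y_j)\le2B[y],\qquad Q_t(a,b)=\frac{(a-tb)^2}{t}+\frac{2ab(a-b)^2}{a^2+b^2}.\tag{5}$$

For $1\le t\le4$ we have $(a-b)^2\le16Q_t(a,b)$, by three cases:

- If $a>8b$, the first term of $Q_t$ is at least $a^2/16$.
- If $a<b/2$, the first term is at least $b^2/4$.
- Otherwise $2ab/(a^2+b^2)\ge16/65$, and the second term suffices.

For $t>4$ we have $ab+b^2\le4Q_t(a,b)$, by two cases:

- If $a\le2b$, the first term is at least $b^2$.
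- If $a>2b$, the second term is at least $2ab/5$.

Let $L_0$ be the Laplacian of the flat edges with weights $w_{ij}$. By (5) and continuity, every $y\ge0$ satisfies

$$L_0[y]\le32B[y],\qquad\sum_{\text{steep }(i,j)}w_{ij}(y_iy_j+y_j^2)\le8B[y].\tag{6}$$

For general $y$ we have $L_0[y]\le2L_0[y_+]+2L_0[y_-]$. Hence

$$L_0\preceq64B.\tag{7}$$

**Step 2: the vector $u$ detects steep edges.** Let $\mu_i$ be the total weight of the steep edges $(i,j)$ whose first endpoint is $i$, and let $h=G\mu$. We claim that

$$h_l\le17\,\omega_l\quad\text{for every }l.\tag{8}$$

Let $g=Ge_l$. This is a probability vector with $L_Bg=e_l-g$. Put $y_i=\sqrt{g_i}$. On the component of $l$ in the graph of $B$, apply the inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)(\ln a-\ln b)$. It gives

$$B[y]\le1+\tfrac14\sum_{i:\,g_i>0}(L_Bg)_i\ln g_i=1+\tfrac14\Big(\ln g_l-\sum_{i:\,g_i>0}g_i\ln g_i\Big)\le1+\tfrac14\ln n .$$

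Since $y_i^2\le(y_i-y_j)^2+2y_iy_j$, inequality (6) yields

$$h_l=\sum_i\mu_iy_i^2\le L_H[y]+16B[y].$$

Finally, $L_H[y]=H[y]-\sum_i(H\mathbf 1)_ig_i\le B[y]-u_l$. Thus $h_l\le17B[y]+|u_l|$, which proves (8).

**Step 3: proof of (a).** Apply (4) to $B$ and the positive vector $h+\tau\mathbf 1$, and let $\tau\downarrow0$. This gives

$$\sum_{i:\,\mu_i>0}\frac{\mu_i}{h_i}\,y_i^2\le B[y].$$

Since every $\omega_i\ge1$, the flat edges contribute at most $32B[y]$ to (a), by (7). A steep edge $(i,j)$ contributes at most $w_{ij}(2y_i^2/\omega_i+y_j^2)$. By (8) and the last display, the first terms sum to at most $34B[y]$. By (6) applied to $|y|$, the second terms sum to at most $8B[y]$. The total is at most $74B[y]$.

**Step 4: proof of (b).** Let $\phi=|u|$ and $\nu=1+\ln n$, so that $\omega_i+\omega_j=2\nu+\phi_i+\phi_j$. Since $G\preceq H^{-1}$,

$$B[\phi]\le B[u]=\mathbf 1^THGH\mathbf 1\le H[\mathbf 1]\le B[\mathbf 1]=n.$$

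In particular $\sum_i\phi_i\le\sqrt n\,\|\phi\|\le n$.

For the steep edges, apply (6) with $y=\mathbf 1$ and with $y=\mathbf 1+\phi$. This gives $\sum w_{ij}\le4n$ and $\sum w_{ij}(\phi_i+\phi_j)\le32n$. As $R_{ij}\le2$, these edges contribute at most $16\nu n+64n$.

For the flat edges, let $S$ be any vertex set. The Laplacian of the flat edges inside $S$ has rank at most $|S|$, and it is at most $64B$ by (7). Taking its trace against $G$ gives

$$\sum_{\text{flat},\ i,j\in S}w_{ij}R_{ij}\le64|S|.$$

Thus $\sum_{\rm flat}w_{ij}R_{ij}\le64n$. Integrating over the level sets $S=\{i:\phi_i>\tau\}$ also gives

$$\sum_{\rm flat}w_{ij}R_{ij}\min\{\phi_i,\phi_j\}\le64\sum_i\phi_i\le64n.$$

By Cauchy–Schwarz and (6),

$$\sum_{\rm flat}w_{ij}R_{ij}|\phi_i-\phi_j|\le\sqrt{128n\cdot L_0[\phi]}\le64n.$$

Since $\phi_i+\phi_j=2\min\{\phi_i,\phi_j\}+|\phi_i-\phi_j|$, the flat edges contribute at most $128\nu n+192n$. The total is at most $144\nu n+256n\le400\nu n$. $\square$

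### A.2 Proof of Lemma 3.2

We use the matrix Bernstein inequality [18]. If $Y_e$ are independent symmetric $n\times n$ matrices with mean zero, $\|Y_e\|\le r$ and $\|\sum_e\mathbb EY_e^2\|\le V$, then

$$\Pr\Big[\big\|\textstyle\sum_eY_e\big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2V+2rt/3}\Big).\tag{9}$$

Let $\zeta_{ij}$ be the indicator that an entry is sampled. Entries with $p_{ij}=1$ cause no error, and all others have $p_{ij}\ge q_{ij}$.

**Initialization.** We have $\delta\le\|A\mathbf 1\|/\sqrt n\le\lambda_1$. The error $\hat A-A$ is the sum of the terms

$$(\zeta_{ij}/p_{ij}-1)A_{ij}(e_ie_j^T+e_je_i^T).$$

Each has norm at most $\delta/\rho$. The variance matrix is diagonal, and its $i$-th entry is at most

$$\sum_j\frac{A_{ij}\,\delta^2}{\rho(d_i+d_j+\delta)}\le\frac{\delta^2}{\rho}.$$

By (9), $\|\hat A-A\|\le\delta$ except with probability $2ne^{-3\rho/8}$, and this implies (1). Since $\|d\|\le2\delta\sqrt n$, the scores sum to at most $5\rho n$.

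**One iteration.** The lower bound in (1), evaluated at $v_1$, gives $\lambda_{\max}(\hat A)\ge\lambda_1-\delta$. The upper bound reads $\hat A\preceq(\lambda_1+\delta)I-\frac34N$. Therefore

$$|\lambda_{\max}(\hat A)-\lambda_1|\le\delta.\tag{10}$$

Hence $\tau=\sigma-\lambda_1\in[\delta,4\delta]$, and (1) gives

$$0\prec\sigma I-A=N+\tau I\preceq\tfrac32N+2\tau I\preceq P\preceq\tfrac52N+12\delta I.\tag{11}$$

The function $\frac12P[x]-\frac34\sum_i\ln x_i$ thus has a minimizer $x^*>0$. It satisfies $x_i^*(Px^*)_i=\frac34$, so Step 4(b) is feasible.

The row sums of $XPX$ lie in $[\frac12,1]$, so $XPX\preceq B\preceq2XPX$. By (11), Lemma 3.1 applies to $H=X(\sigma I-A)X$, with $w_{ij}=x_iA_{ij}x_j$.

Let $\hat A$ now denote the new surrogate before rounding, and let $b_{ij}=e_i-e_j$. The matrix $X(\hat A-A)X$ has zero row sums, so

$$X(\hat A-A)X=-\sum_{i<j}(\zeta_{ij}/p_{ij}-1)\,w_{ij}\,b_{ij}b_{ij}^T.$$

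Multiply on both sides by $B^{-1/2}$. Each nonzero term then has norm at most $w_{ij}R_{ij}/p_{ij}\le1/\rho$. By Lemma 3.1(a), the variance matrix is at most

$$\frac1\rho\,B^{-1/2}\Big(\sum_{i<j}\frac{w_{ij}\,b_{ij}b_{ij}^T}{\omega_i+\omega_j}\Big)B^{-1/2}\preceq\frac{74}\rho I.$$

Put $\eta=1/(25K)$. By (9), except with probability $2ne^{-\rho\eta^2/150}$,

$$\pm(\hat A-A)\preceq\eta X^{-1}BX^{-1}\preceq2\eta P\preceq5\eta N+24\eta\delta I.$$

Rounding adds at most $\eta\delta I$. Since $5\eta\le\frac14$ and $25\eta\delta=\delta/K$, the invariant follows.

**Sparsity.** In both cases the expected sample size is at most $E=1600\rho n(1+\ln n)$. For Step 4 this is Lemma 3.1(b). By the Chernoff bound, the size exceeds $2E$ with probability at most $e^{-E/3}$. For large $c_0$, the failure probabilities of a stage sum to at most $(\varepsilon/n)^4$. $\square$

### A.3 Proof of Theorem 3.3

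There are $T+1\le4/\varepsilon$ stages, each with two passes. By Lemma 3.2, all succeed with probability at least $1-1/n$. At the end, $\delta\le\lambda_1K^{-T}\le\varepsilon\lambda_1/4$. Normalize $\hat x$ to unit length. By (10) and (1),

$$\lambda_1-2\delta\le\hat\lambda=\hat A[\hat x]\le\lambda_1+\delta-\tfrac34N[\hat x].$$

Hence $|\hat\lambda-\lambda_1|\le2\delta$ and $N[\hat x]\le4\delta$, which proves (3).

It remains to bound the resources. We stop the algorithm if it exceeds the bounds below, which can happen only after a stage has failed. Here "polynomial" means polynomial in $n/\varepsilon$.

Since $\|d\|\ge\|A\|_F\ge\lambda_1$, we always have $\delta\ge\varepsilon\lambda_1/(8K\sqrt n)$. By (11), $2\delta I\preceq P\preceq17\lambda_1I$. The identity $P[x^*]=3n/4$ and the inequality $(x_i^*)^2P_{ii}\ge3/4$ bound each $x_i^*$ and its reciprocal by a polynomial. The same argument applies to any $x$ allowed in Step 4(b). So $\|B\|$ is polynomial, and every nonzero score is at least inverse polynomial.

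Each computation in memory therefore needs only inverse polynomial accuracy:

- Step 4(b) minimizes a smooth, strongly convex function with polynomial condition number over a box containing $x^*$. Projected gradient descent suffices.
- The scores are needed only within a constant factor. Richardson iteration with $B$ computes $u$ and each $R_{ij}$ accurately enough.
- Steps 4(a) and 5 can use the power method on a shift of $\hat A$, started in turn from each coordinate vector.

These methods take polynomial time and store $O(1)$ vectors of $O(\Lambda)$-bit numbers. We store $x$ as a dyadic vector, so $Ax$ is computed exactly. The off-diagonal entries of $\hat A$ are integers of $O(\Lambda)$ bits, and the rounding of its diagonal was included in Lemma 3.2.

At any time, memory holds $O(1)$ matrices with $O(nK^2\Lambda^2)$ entries each. The total is $O(nK^2\Lambda^3)$ bits. $\square$

### A.4 Proof of Lemma 4.1

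All vectors in this proof are over $\mathbb F_2$. Put

$$J=D/m,\qquad r=m/(16k),\qquad b=rJ=D/(16k).$$

Thus $J$ is the number of blocks, and each player writes at most $rb$ bits. The density of a set of block diagonal matrices is its uniform probability.

**Lemma A.1.** *Let $M$ be uniform on a set $\mathcal R$ of density at least $2^{-rb-b}$. Suppose that $0\le\pi(z)\le2^{\Delta-D}$ for all $z\in\mathbb F_2^D$, and define*

$$Y_z=\{y:\Pr[Mz=y]>2^{\Delta+4b-D}\}.$$

*Then $\sum_z\pi(z)\Pr[Mz\in Y_z]\le2^{-b}$.*

*Proof.* We have $|Y_z|\le2^{D-\Delta-4b}$. Let $\varphi(M)$ be the fraction of vectors $z$ with $Mz\in Y_z$. The sum to be bounded is at most $2^\Delta\,\mathbb E_{\mathcal R}\varphi$.

Now take $M$ uniform over all block diagonal matrices, and take independent uniform vectors $z^{(1)},\dots,z^{(r)}$. Then $\mathbb E\varphi^r$ is the probability that $Mz^{(i)}\in Y_{z^{(i)}}$ for all $i$. Reveal the vectors and their images one at a time.

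Call a block of $z^{(i)}$ *old* if it lies in the span of the corresponding blocks of the earlier vectors, and let $O_i$ be the number of old blocks. Given the past and $z^{(i)}$, the image $Mz^{(i)}$ is uniform on the other blocks. So it lies in $Y_{z^{(i)}}$ with probability at most $2^{mO_i-\Delta-4b}$.

Given the past, the blocks are old independently, each with probability at most $2^{r-1-m}$. The conditional mean of $2^{mO_i}$ is therefore at most $(1+2^{r-1})^J\le2^b$. It follows that $\mathbb E\varphi^r\le2^{-r(\Delta+3b)}$.

By Jensen's inequality and the density bound,

$$\mathbb E_{\mathcal R}\varphi\le\big(2^{rb+b}\,\mathbb E\varphi^r\big)^{1/r}\le2^{-\Delta-b}.\qquad\square$$

To prove Lemma 4.1, fix the random coins and pad the protocol to exactly $k-1$ rounds. Given the board at any time, the matrices are independent. Each is uniform on the set of inputs consistent with its owner's messages.

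Let $\mathcal R_j$ be this set for $M_j$ after its owner has written $j-1$ messages. Put $\bar z_0=\mathbf 1$, and let $\mathcal E_j$ be the event that the realized vectors satisfy

$$\Pr_{M\in\mathcal R_j}[M\bar z_{j-1}=\bar z_j]\le2^{4b(j-1)-D}.$$

The event $\mathcal E_1$ always holds, because $M\mathbf 1$ is uniform when $M$ is unrestricted.

For $j<k$, consider round $j$ just after the owner of $M_{j+1}$ has written. The owner of $M_j$ has then written only $j-1$ messages. Condition on the current board and on $M_1,\dots,M_{j-1}$. Then $M_j$ and $M_{j+1}$ are independent and uniform on $\mathcal R_j$ and $\mathcal R_{j+1}$. By the definition of $\mathcal E_j$, the conditional probabilities $\pi(z)=\Pr[\bar z_j=z,\ \mathcal E_j]$ are at most $2^{4b(j-1)-D}$.

If $\mathcal R_{j+1}$ has density at least $2^{-rb-b}$, Lemma A.1 bounds the conditional probability of $\mathcal E_j\setminus\mathcal E_{j+1}$ by $2^{-b}$. This density condition fails with probability at most $2^{-b}$. Indeed, once the other inputs are fixed, the possible sets $\mathcal R_{j+1}$ partition the player's inputs into at most $2^{rb}$ classes.

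Summing over $j$, the event $\mathcal E_k$ fails with probability at most $2k\,2^{-b}$. The same holds for the primed chain.

Now condition on the final board and on all matrices except $M_k$ and $M_k'$. The guess is fixed, and $\bar z_k$ and $\bar z_k'$ are independent. Let $\pi$ and $\pi'$ be their conditional laws restricted to $\mathcal E_k$ and its primed counterpart. Each has total mass at most one and is bounded pointwise by $2^{-3D/4}$.

For (a), a Hamming ball of radius $D/16$ has at most $2^{D/2}$ points, so its $\pi$-mass is at most $2^{-D/4}$.

For (b), we use the standard inner product argument [4]. The matrix with entries $(-1)^{\langle z,z'\rangle}$ has norm $2^{D/2}$, so

$$\Big|\sum_{z,z'}\pi(z)\pi'(z')(-1)^{\langle z,z'\rangle}\Big|\le2^{D/2}\|\pi\|_2\|\pi'\|_2\le2^{-D/4}.$$

After adding the failure probabilities, both quantities are at most $4k\,2^{-b}+2^{-D/4}\le\beta$. $\square$

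### A.5 Proof of Theorem 4.2

None of the tasks can be solved without reading the input. We may therefore assume that $\log(1/\varepsilon)>200\log s$.

**Parameters.** Choose:

- $k$, the largest power of two not exceeding $\log(1/\varepsilon)/(100\log s)$;
- $m$, the least power of two that is at least $s\Lambda^6$;
- $D$, the largest multiple of $m$ with $16kD+2\le n$.

For large $n$, the assumptions on $s$ give $2\le k\le\Lambda$, $16k\mid m$, $8m\le s^2$ and $D\ge n/(32k)$. They also give $n\ge\Lambda^{16}$. Hence

$$\frac{Dm}{256k^2}\ge2^{-13}\,k\,ns\,\Lambda^2,\qquad\beta<\frac{\varepsilon}{2n}.\tag{12}$$

Lemma 4.1 thus applies to protocols with $k-1$ rounds and messages of $O(ns\Lambda)$ bits.

Suppose that the algorithm makes at most $k-1$ passes. We derive a contradiction, which suffices because $k\ge\log(1/\varepsilon)/(200\log s)$.

**A layered graph.** For task (a), take the list $M_1,\dots,M_k$. For tasks (b) and (c), take the list $M_1,\dots,M_k,M_k'^T,\dots,M_1'^T$. Insert an identity matrix between consecutive members, and call the result $C_1,\dots,C_\ell$. So $\ell=2k-1$ or $\ell=4k-1$.

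Put $\theta=1/(8m)$ and $\vartheta=\theta^\ell$. Since $\vartheta\ge s^{-8k}$ and $\varepsilon\le s^{-100k}$,

$$\varepsilon\le2^{-48}\vartheta^9.\tag{13}$$

Use layers $0,\dots,\ell$, each with $D$ coordinates. Let $Z$ have the block $\theta C_j$ in position $(j,j-1)$, and zeros elsewhere. Then $\|Z\|\le1/8$. The symmetric nonnegative matrix

$$W=\begin{pmatrix}Z+Z^T&Z^TZ\\Z^TZ&Z+Z^T\end{pmatrix}$$

has norm at most $1/2$.

Let $a$ and $a'$ be the indicator vectors of the first and last layers, and let $(y_1,y_2)=(I-W)^{-1}(a,0)$. Subtracting the two block equations gives

$$(I-Z)^T(I-Z)(y_1-y_2)=a.$$

Since $Z^Ta=0$, we get $y_1-y_2=(I-Z)^{-1}a$. In particular,

$$(y_1-y_2)\big|_{\text{layer }\ell}=\vartheta\,C_\ell\cdots C_1\mathbf 1.\tag{14}$$

**Adding a hub.** For $\alpha\ge1$, $\kappa>0$ and $h\ge0$, define

$$\mathcal A(\alpha,h)=\begin{pmatrix}\alpha&\kappa h^T\\\kappa h&W\end{pmatrix}.$$

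Its largest eigenvalue $\lambda$ is at least $\alpha$. By interlacing, all its other eigenvalues are at most $1/2$. The dominant eigenvector is proportional to $\big(1,\kappa(\lambda I-W)^{-1}h\big)$, and

$$\lambda=\alpha+\kappa^2(\lambda I-W)^{-1}[h]\le\alpha+2\kappa^2\|h\|^2,\qquad\big\|(\lambda I-W)^{-1}-(I-W)^{-1}\big\|\le4(\lambda-1).\tag{15}$$

The parameters $\alpha,\kappa,h$ will be public. The rows in both copies of layers $2j-2$ and $2j-1$ then depend only on $C_{2j-1}$. Number the vertices so that each player's rows are consecutive and follow the speaking order. Pad with zero rows and columns to dimension $n$, and give the hub and padding rows to the first player. The players can now simulate a pass in one round, each writing the memory state on the board.

**Task (a).** Let $\kappa$ be the power of two with $\vartheta/32<\kappa\sqrt D\le\vartheta/16$, and use $\mathcal A(1,(a,0))$. After division by $\kappa$, its entries are integers in $[0,n/\varepsilon]$.

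A successful unit output has $\sin^2\angle(\hat x,v_1)\le2\varepsilon$. After a change of sign, $\|\hat x-v_1\|\le2\sqrt\varepsilon$. The hub coordinate of $v_1$ is at least $0.99$. If we rescale both vectors to have hub coordinate one, they therefore differ by at most $5\sqrt\varepsilon$.

In the rescaled output, subtract the second copy of the last layer from the first, and divide by $\kappa\vartheta$. By (13)–(15), the result differs from $z_k$ in Euclidean norm by at most

$$\frac{5\sqrt{2\varepsilon}}{\kappa\vartheta}+\frac{8\sqrt2\,\kappa^2D^{3/2}}{\vartheta}\le\frac{\sqrt D}{16}+\frac{\sqrt D}{16}.$$

Rounding to integers thus recovers all but at most $D/16$ coordinates of $z_k$. This happens with probability at least $2/3$, contradicting Lemma 4.1(a).

**Tasks (b) and (c).** Let $\chi=\langle z_k,z_k'\rangle$. It lies in $\{0,\dots,U-1\}$, where $U=Dm^{2k}+1\le n/\varepsilon$. We first show how to test whether $\chi\ge c$, for any public $c\in\{1,\dots,U\}$.

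Let $\kappa$ be the power of two with $\vartheta/32<\kappa D\le\vartheta/16$. Since $\varepsilon\le n^{-3}$, inequality (13) gives

$$\varepsilon\le\varepsilon^{1/3}n^{-2}\le2^{-16}\vartheta^3D^{-2}\le\kappa^2\vartheta/64.\tag{16}$$

Put $h_1=(a+a',0)$ and $h_2=(a,a')$, and define

$$A_1=\mathcal A(1,h_1),\qquad A_2=\mathcal A\big(1+\kappa^2\vartheta(2c-1),\,h_2\big).$$

After division by $\kappa^2\vartheta$, both have integer entries in $[0,n/\varepsilon]$. The matrix $W$ is invariant under exchanging the two copies, so (14) gives

$$(I-W)^{-1}[h_1]-(I-W)^{-1}[h_2]=2\vartheta\chi.$$

We have $\|h_i\|^2=2D$ and $\vartheta(2c-1)\le D$. By (15), the largest eigenvalue $\lambda^{(i)}$ of $A_i$ satisfies $1\le\lambda^{(i)}\le1+5\kappa^2D\le2$, and

$$0\le(I-W)^{-1}[h_i]-(\lambda^{(i)}I-W)^{-1}[h_i]\le40\kappa^2D^2\le\vartheta/2.$$

Consequently,

$$\big|\lambda^{(1)}-\lambda^{(2)}-\kappa^2\vartheta(2\chi-2c+1)\big|\le\kappa^2\vartheta/2.$$

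The two eigenvalues thus differ by at least $\kappa^2\vartheta/2$, which is at least $32\varepsilon$ by (16). The first is larger exactly when $\chi\ge c$.

An algorithm for (b) decides this comparison when run on $A_1$ and $A_2$ in parallel. An algorithm for (c) decides it when run on $A_1\oplus A_2$. That matrix has dimension $16kD+2\le n$ and relative gap at least $\varepsilon$. A successful output has at least two thirds of its squared norm on the component with the larger eigenvalue.

Now choose $c$ uniformly from $\{0,\dots,U-1\}$ with public coins. Test whether $\chi=c$ by comparing $\chi$ with $c$ and with $c+1$; the comparison with $0$ is trivial. Use $O(\log U)=O(\Lambda)$ parallel repetitions, with medians or majority votes, so that the equality test errs with probability at most $1/(4U)$. This takes at most $k-1$ rounds, with messages of $O(ns\Lambda)$ bits.

If the test accepts, guess the parity of $c$. Otherwise guess a random bit. For every input,

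$$\Pr[\text{right}]-\Pr[\text{wrong}]\ge\frac1U\Big(1-\frac1{4U}\Big)-\frac1{4U}\ge\frac1{2U}\ge\frac\varepsilon{2n}.$$

By (12), this contradicts Lemma 4.1(b). $\square$
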